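\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RS}{\mathit{RS}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{Counting attributes and values in lattices of rough sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong and weak indistinguishability relations $E$ and $T$ of an information system determine a
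dually pseudocomplemented lattice of rough sets $(X_E,X^T)$. We ask how many attributes, and how many
values per attribute, are needed for this algebra to contain a given one. If the number of values is
unrestricted, two attributes suffice for every algebra arising from an equivalence and a compatible
tolerance. If the number of attributes is unrestricted, the least number of values lies between $\tau$ and
$\tau+2$, where $\tau$ is an algebraic analogue of the domination number. These bounds are sharp, and
each finite bound on the number of values gives a different variety. When pseudocomplements must also be
preserved, the number of attributes matters: for each $n\geq 2$, we axiomatize the distributive double
$p$-algebras representable with $n$ attributes, using Lee's $n$th identity.
\end{abstract}

\maketitle

\section{Introduction}

In Z.~Pawlak's theory of rough sets \cite{Pawl82}, what is known about objects usually comes from a
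table. An \emph{information system} $S$ consists of a nonempty set $U$ of objects and a nonempty set of
attributes, each of which is a map defined on $U$. Either set may be infinite, and $S$ is \emph{finite}
if both are finite. Two objects are \emph{strongly indistinguishable} if they agree on every attribute,
and \emph{weakly indistinguishable} if they agree on at least one. The first relation is an
equivalence $E$. The second is a \emph{tolerance} $T$, that is, a reflexive and symmetric relation.
We call $T$-related objects \emph{similar}.

J.~J\"arvinen, L.~Kov\'acs and S.~Radeleczki \cite{JKR} observed that these relations satisfy
$E\circ T\subseteq T$, and called any tolerance with this property \emph{$E$-compatible}. Writing
$T(x)=\{y\mid x\,T\,y\}$, they approximated a set $X\subseteq U$ by
\[ X_E=\{x\mid [x]_E\subseteq X\}\quad\text{and}\quad X^T=\{x\mid T(x)\cap X\neq\emptyset\}. \]
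They proved that $\RS(E,T)=\{(X_E,X^T)\mid X\subseteq U\}$, ordered coordinatewise, is a complete lattice
which need not be distributive. They also gave conditions making it a regular double $p$-algebra. When
$E$ and $T$ are the two indistinguishability relations of a system $S$, we denote this lattice by $\RS(S)$.

Representation theorems are known for several other kinds of rough sets. S.~D.~Comer \cite{Com93}
represented regular double Stone algebras by rough sets of an equivalence; in our setting this is the case
of a single attribute. Regular pseudocomplemented Kleene algebras were represented by means of tolerances
in \cite{JR18}, and recent work includes \cite{DO26,JR26}. Approximations determined by the union of two
equivalences were studied in \cite{JR20}. Another line of research asks when given \emph{relations} can be
realized exactly by an information system \cite{DO99}. For weak indistinguishability, minimizing the number
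of attributes is then the problem of covering a graph by equivalences \cite{Alon86}.

The size of a table clearly restricts its relations. With $n$ attributes, no neighbourhood $T(x)$ contains
$n+1$ pairwise non-similar objects. With $k$ values per attribute, $U$ does not contain $k+1$ such objects.
Our question, which we have not found in the literature, is how far such restrictions are visible in the
\emph{algebra} of rough sets. How many attributes and values must $S$ have in order that a given algebra
can be embedded into $\RS(S)$?

Let us recall the operations involved. In a bounded lattice, the \emph{dual pseudocomplement} $a^+$ is
the least $b$ with $a\vee b=1$, and the \emph{pseudocomplement} $a^*$ is the greatest $b$ with
$a\wedge b=0$. A \emph{dual $p$-algebra} is a bounded lattice, not necessarily distributive, equipped with
the operation $^+$. A \emph{double $p$-algebra} has both $^+$ and $^*$. Both classes are varieties. We shall
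see that $\RS(E,T)$ is always a dual $p$-algebra. Unless stated otherwise, embeddings preserve
$\vee,\wedge,{}^+,0,1$, and the algebras to be represented satisfy $0\neq1$.

The answer has three parts.
\begin{enumerate}[\rm (1)]
\item If the number of values is unrestricted, every $\RS(E,T)$ embeds into $\RS(S)$ for a system $S$ with
two attributes. The embeddable algebras form a variety, which we axiomatize (Theorem~\ref{Thm:Two}).
\item If the number of attributes is unrestricted, the number of values needed for a member $L$ of this
variety lies between $\tau(L)$ and $\tau(L)+2$, where $\tau(L)$ is defined in terms of ideals
(Theorem~\ref{Thm:Values}). For every positive integer $k$, some identity distinguishes $k$ values from
$k+1$ values (Theorem~\ref{Thm:Hierarchy}).
\item For $n\geq2$, a distributive double $p$-algebra can be represented with $n$ attributes, preserving
$^*$ as well, exactly when it is regular and satisfies $a^{*++}=a^*$ and Lee's $n$th identity
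(Theorem~\ref{Thm:Lee}).
\end{enumerate}

Section~\ref{Sec:Embeddings} develops a criterion from which all three embeddings are obtained.
Sections~\ref{Sec:Two}, \ref{Sec:Values} and~\ref{Sec:Pseudo} treat (1), (2) and (3), respectively. We close
with some remarks on what remains open.

\section{Embeddings into $\RS(E,T)$}\label{Sec:Embeddings}

Let $T$ be an $E$-compatible tolerance on $U$, and let $\Sigma_E$ be the set of objects whose $E$-class is
a singleton. We put $\rho(X)=(X_E,X^T)$ and write a rough set as $\alpha=(\lo\alpha,\up\alpha)$. A covering
$\mathcal C$ of $U$ is \emph{irredundant} if each member contains an object lying in no other member. It
\emph{induces} the tolerance $\bigcup\{B\times B\mid B\in\mathcal C\}$. We use the following results of
\cite{JKR}.
\begin{enumerate}[({F}1)]
\item If $x\,E\,y$, then $T(x)=T(y)$. Hence every $X^T$ is a union of $E$-classes (Proposition~2.5).
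\item Joins in $\RS(E,T)$ are coordinatewise unions, and $\lo{\alpha\wedge\beta}=\lo\alpha\cap\lo\beta$
(Theorem~3.1).
\item If $T$ is induced by an irredundant covering and $\Sigma_E=\emptyset$, then $\RS(E,T)$ is
distributive and pseudocomplemented (Lemma~3.2, Remark~3.3 and Proposition~4.5).
\end{enumerate}
The rough sets of a class and of a single object will serve as generators:
\[ c(x)=\rho([x]_E)=([x]_E,T(x))\ \text{ for } x\in U,\qquad
   p(x)=\rho(\{x\})=(\emptyset,T(x))\ \text{ for } x\notin\Sigma_E. \]

\begin{lemma}\label{Lem:Basic}
Let $\alpha\in\RS(E,T)$.
\begin{enumerate}[\rm (a)]
\item $c(x)\leq\alpha$ if and only if $x\in\lo\alpha$, and $p(x)\leq\alpha$ if and only if
$T(x)\subseteq\up\alpha$.
\item $\alpha$ is the join of the elements $c(x)$ and $p(x)$ below it.
\item $\alpha^+=\rho(U\setminus\lo\alpha)$. Hence $\alpha^{++}=\rho(\lo\alpha)$, and $\alpha^+=1$ if and only
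if $\lo\alpha=\emptyset$.
\item For every $n\geq2$, the lattice $\RS(E,T)$ satisfies
\begin{equation}\tag{C$_n$}
b_1\vee\dots\vee b_n=1\ \Longrightarrow\ a=(a\wedge b_1)\vee\dots\vee(a\wedge b_n).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (a) holds because $x\in X_E$ implies $[x]_E\subseteq X_E$ and $T(x)\subseteq X^T$. By (F2), $\rho(X)$
is the join of the $c(x)$ with $x\in X_E$ and the $p(x)$ with $x\in X\setminus X_E$, which gives (b). For (c),
$\alpha\vee\beta=1$ is equivalent to $U\setminus\lo\alpha\subseteq\lo\beta$, and hence to
$\rho(U\setminus\lo\alpha)\leq\beta$. Finally, if $\beta_1\vee\dots\vee\beta_n=1$, every object lies in some
$\lo{\beta_i}$. So each generator is below some $\beta_i$, and (d) follows from (b).
\end{proof}

Let $\W$ be the class of dual $p$-algebras satisfying (C$_n$) for all $n\geq2$. It suffices to require
(C$_n$) for $b_n=(b_1\vee\dots\vee b_{n-1})^+$, so $\W$ is a variety. It contains all distributive dual
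$p$-algebras.

For a dual $p$-algebra $L$, we set
\[ Z(L)=\{z\in L\mid z^+=1\}. \]
This set contains every $a\wedge a^+$. Indeed, $(a\wedge a^+)\vee b=1$ gives $a\vee b=1$, so
$b\geq a^+\geq a\wedge a^+$ and $b=1$.

\begin{definition}
Let $L\in\W$, and let $\mathcal P$ be the set of complements of the maximal ideals of $L$. A \emph{probe} is a
pair $(P,F)$ in which $P\in\mathcal P$ and $F$ is a proper filter containing $P$.
\end{definition}

\begin{lemma}\label{Lem:Probes}
Let $L\in\W$.
\begin{enumerate}[\rm (a)]
\item Each $P\in\mathcal P$ is a prime filter, and $a^+\in P$ if and only if $a\notin P$.
\item If $(P,F)$ is a probe and $F\neq P$, then $F\cap Z(L)\neq\emptyset$.
\item If $J$ is an ideal and $a\notin J$, there is a probe $(P,F)$ with $a\in F$ and $F\cap J=\emptyset$. If
$a$ is of the form $b^+$, we may take $F=P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=L\setminus P$ and $a,b\in P$. By maximality, $a\vee m=b\vee m=1$ for some $m\in M$. Then
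$a=(a\wedge b)\vee(a\wedge m)$ by (C$_2$), so $a\wedge b\notin M$. Thus $P$ is a filter, and it is prime
because $M$ is an ideal. Also $a^+\leq m$, so $a^+\notin P$. On the other hand, an element and its dual
pseudocomplement cannot both lie in $M$.

(b) If $a\in F\setminus P$, then $a^+\in P$ and $a\wedge a^+\in F\cap Z(L)$.

(c) Let $H=\{d\mid a\wedge d\in J\}$. If finitely many elements of $H$ had join $1$, the laws (C$_n$) would
give $a\in J$. So $H$ lies in a maximal ideal, with complement $P$, say. As $a\wedge d\notin J$ for all
$d\in P$, the filter $F$ generated by $P\cup\{a\}$ is disjoint from $J$.

If $a=b^+$, then $b\vee j\neq1$ for all $j\in J$. So $J\cup\{b\}$ lies in a maximal ideal. Its complement is
disjoint from $J$ and contains $b^+$ by (a).
\end{proof}

We now label objects by filters and ideals. The use of disjoint filter--ideal pairs as points comes from
the representation theory of non-distributive lattices; see Urquhart \cite{Urq78}. The additional label $P$
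controls the lower approximation.

\begin{proposition}\label{Prop:Criterion}
Let $L\in\W$. Suppose that each $x\in U$ is assigned a probe $(P_x,F_x)$ and an ideal $J_x$, depending only on
$[x]_E$, such that $F_x=P_x$ for $x\in\Sigma_E$. Assume the following.
\begin{enumerate}[\rm ({R}1)]
\item If $x\,T\,y$, then $F_x\cap J_y=\emptyset$.
\item If $a\notin J_x$, then $a\in F_y$ for some $y\in T(x)$. If $b^+\notin J_x$, then $b^+\in P_y$ for some
$y\in T(x)$.
\item If $x\notin\Sigma_E$ and $a\notin F_x$, then $a\in J_y$ for some $y\in T(x)$.
\item If $a\nleq b$, then some $P_x$ or $F_x$ contains $a$ but not $b$.
\end{enumerate}
Then $\varphi(a)=(\{x\mid a\in P_x\},\{x\mid a\notin J_x\})$ defines an embedding of $L$ into $\RS(E,T)$.
\end{proposition}

\begin{proof}
Let $X$ consist of the classes $[x]_E$ with $a\in P_x$, together with one object from each class with
$a\in F_x\setminus P_x$. The latter classes are not singletons, so $X_E=\{x\mid a\in P_x\}$. By (F1), (R1) and
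(R2),
\[ X^T=\{x\mid a\in F_x\}^T=\{x\mid a\notin J_x\}. \]
Thus $\varphi(a)=\rho(X)$. The map $\varphi$ clearly preserves the bounds. It preserves joins because each
$P_x$ is prime and each $J_x$ is an ideal. Lemma~\ref{Lem:Basic}(a), (R1) and (R3) give
\[ c(x)\leq\varphi(a)\iff a\in P_x\qquad\text{and}\qquad p(x)\leq\varphi(a)\iff a\in F_x. \]
Since $P_x$ and $F_x$ are filters, the same generators lie below $\varphi(a\wedge b)$ and
$\varphi(a)\wedge\varphi(b)$. So $\varphi$ preserves meets. These equivalences and (R4) also show that
$\varphi$ is injective.

By Lemma~\ref{Lem:Probes}(a), the first component of $\varphi(b^+)$ is $Y=U\setminus\lo{\varphi(b)}$. Its second
component contains $Y^T$, and equals $Y^T$ by the second part of (R2). Hence
$\varphi(b^+)=\rho(Y)=\varphi(b)^+$.
\end{proof}

\section{Information systems with two attributes}\label{Sec:Two}

If $S$ has one attribute, then $E=T$ and $\RS(S)$ is a regular double Stone algebra \cite{Com93}. In
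particular, it is distributive. A second attribute already gives, up to embedding, everything that
compatible tolerances can give.

\begin{theorem}\label{Thm:Two}
For a dual $p$-algebra $L$, the following are equivalent:
\begin{enumerate}[\rm (a)]
\item $L$ embeds into $\RS(E,T)$ for some equivalence $E$ and $E$-compatible tolerance $T$.
\item $L$ satisfies {\rm (C$_n$)} for all $n\geq2$.
\item $L$ embeds into $\RS(S)$ for some information system $S$ with two attributes.
\end{enumerate}
If $L$ is finite, the system in {\rm (c)} can be chosen finite.
\end{theorem}

\begin{proof}
The implication (c)$\Rightarrow$(a) is trivial, and (a)$\Rightarrow$(b) follows from Lemma~\ref{Lem:Basic}(d).

(b)$\Rightarrow$(c): The objects are the triples $x=(\pi,J,\varepsilon)$, where $\pi=(P,F)$ is a probe, $J$ is
an ideal disjoint from $F$, and $\varepsilon\in\{0,1\}$. The two attributes are the first two coordinates. We
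label $x$ by $\pi$ and $J$. Every $E$-class has two elements, and two objects are similar exactly when they
have the same probe or the same ideal.

If $x\,T\,y$, then $F_x=F_y$ or $J_x=J_y$, which gives (R1). For (R2), apply Lemma~\ref{Lem:Probes}(c) to $J_x$
and combine the resulting probe with $J_x$. If $x=(\pi,J,\varepsilon)$ and $a\notin F_x$, then
$(\pi,{\downarrow}a,0)$ is an object similar to $x$, where ${\downarrow}a$ is the principal ideal of $a$. This
gives (R3). Finally, (R4) follows from Lemma~\ref{Lem:Probes}(c) with $J={\downarrow}b$. Thus
Proposition~\ref{Prop:Criterion} applies.
\end{proof}

The usual method of passing to a finite join-subsemilattice shows that finite tables suffice for testing laws.

\begin{corollary}\label{Cor:Finite}
A universal sentence in the language of dual $p$-algebras holds in every $\RS(E,T)$ if and only if it holds in
$\RS(S)$ for every finite system $S$ with two attributes.
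\end{corollary}

\begin{proof}
Suppose that the sentence fails in $\RS(E,T)$ under some assignment. Let $K$ consist of $0$, $1$ and the values
of all its subterms. Let $Y_1,\dots,Y_r$ be the atoms of the field of subsets of $U$ generated by
$\{\lo\alpha\mid\alpha\in K\}$. Let $L$ be the set of all joins of elements $\alpha\wedge\rho(Y_i)$ with
$\alpha\in K$. Then $L$ contains each $\rho(Y_i)$, and it contains $K$ by Lemma~\ref{Lem:Basic}(d).

The set $L$ is a finite lattice. Its joins are those of $\RS(E,T)$, and its meets agree with those of
$\RS(E,T)$ whenever the latter lie in $L$. First components of elements of $L$ are unions of sets $Y_i$, so $L$
is closed under $^+$. Hence $L$ is a dual $p$-algebra in which the sentence fails.

If $\beta_1\vee\dots\vee\beta_n=1$ in $L$, each $\rho(Y_i)$ lies below some $\beta_j$. So does each
$\alpha\wedge\rho(Y_i)$, and therefore $L\in\W$. By Theorem~\ref{Thm:Two}, the sentence fails in $\RS(S)$ for
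a finite $S$ with two attributes. The other direction is trivial.
\end{proof}

\begin{example}
The variety $\W$ is not finitely axiomatizable. For $m\geq2$, order the set
\[ L_m=\{(Y,\varepsilon)\mid Y\subseteq\{1,\dots,m\},\ \varepsilon\in\{0,1\},\text{ and }
\varepsilon=1\text{ if }|Y|\geq2\} \]
coordinatewise. This is a lattice with coordinatewise meets, and $(Y,\varepsilon)^+$ is the least element whose
first coordinate is the complement of $Y$. If fewer than $m$ elements have join $1$, then one of them has second
coordinate $1$. It follows that (C$_n$) holds for $n<m$. But (C$_m$) fails for $a=(\emptyset,1)$ and
$b_i=(\{i\},0)$. The claim follows by compactness.
\end{example}

\section{The number of attribute values}\label{Sec:Values}

We call a system \emph{$k$-valued} if each of its attributes takes at most $k$ values. The number of attributes
is now arbitrary.

\begin{definition}
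For $L\in\W$, let $\val(L)$ be the least cardinal $k$ such that $L$ embeds into $\RS(S)$ for some $k$-valued
system $S$. Let $\tau(L)$ be the least cardinality of a family of proper ideals whose union contains every
element that is not an upper bound of $Z(L)$.
\end{definition}

Such a family exists, because $1$ is an upper bound of $Z(L)$.

\begin{theorem}\label{Thm:Values}
For every $L\in\W$,
\[ \tau(L)\leq\val(L)\leq\tau(L)+2. \]
If $L$ is finite, it embeds into $\RS(S)$ for a finite $(\tau(L)+2)$-valued system $S$.
\end{theorem}

\begin{proof}
We first show that for a subalgebra $L$ of $\RS(E,T)$,
\begin{equation}\label{Eq:Dom}
X^T=U\ \Longrightarrow\ \tau(L)\leq|X|.
\end{equation}
Consider the proper ideals $\{\alpha\in L\mid x\notin\lo\alpha\}$ for $x\in X$. If $\alpha\in L$ lies in none of
them, then $X\subseteq\lo\alpha$ and so $\up\alpha=U$. Elements of $Z(L)$ have empty first components, so they
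are all below $\alpha$. This proves \eqref{Eq:Dom}. In a $k$-valued system, fix an attribute and let $X$ contain
one object for each value it takes. Then $X^T=U$, and the lower bound follows.

For the upper bound, take a family $\{M_i\}_{i\in I}$ as in the definition, with $|I|=\tau(L)$. We may assume
that the ideals are maximal and that $0,\infty\notin I$. Put $P_i=L\setminus M_i$. We introduce labelled
\emph{nodes} as follows.
\begin{itemize}
\item The nodes of type $0$ are the probes. Each is labelled by itself and the ideal $\{0\}$.
\item The nodes of type $i\in I$ are the pairs $(i,J)$, where $J\subseteq M_i$ is an ideal. Such a node is
labelled by the probe $(P_i,P_i)$ and the ideal $J$.
\end{itemize}
The universe contains two objects for each probe $(P,F)$ with $F\neq P$, and one object for every other node.
Objects inherit the types and labels of their nodes.

A \emph{link} is a set consisting either of a single node, or of a probe $(P,F)$ and a node $(i,J)$ with
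$F\cap J=\emptyset$. One attribute gives the type of each object. In addition, each link $e$ defines an
attribute, whose value is $\infty$ on the objects with node in $e$ and the type on all other objects. All values
lie in $I\cup\{0,\infty\}$. The one-element links ensure that the $E$-classes correspond exactly to the nodes.
Two objects are similar exactly when they have the same type or their nodes form a link.

We check the conditions of Proposition~\ref{Prop:Criterion}. Let $x\,T\,y$. If $y$ has type $0$, then
$J_y=\{0\}$. If both have type $i$, then $F_x=P_i$ and $J_y\subseteq M_i$. In the remaining case, $x$ has type
$0$ and is linked to $y$. In every case $F_x\cap J_y=\emptyset$, so (R1) holds. Each object $x$ is similar to the
objects of every probe $(P,F)$ with $F\cap J_x=\emptyset$. Thus Lemma~\ref{Lem:Probes}(c) gives (R2), and it
gives (R4) because all probes occur.

For (R3), let $x\notin\Sigma_E$ and $a\notin F_x$. The node of $x$ is a probe with $F_x\neq P_x$. By
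Lemma~\ref{Lem:Probes}(b), there is $z\in F_x\cap Z(L)$. As $z\nleq a$, we have $a\in M_i$ for some $i$. Then
$(i,{\downarrow}a)$ is a node linked to that of $x$, as required.
\end{proof}

The \emph{domination number} of $T$ is $\gamma(T)=\min\{|X|\mid X^T=U\}$. It gives a concrete meaning to $\tau$.

\begin{proposition}\label{Prop:Domination}
If $U$ is finite and $\Sigma_E=\emptyset$, then $\tau(\RS(E,T))=\gamma(T)$.
\end{proposition}

\begin{proof}
One inequality is \eqref{Eq:Dom}. Let $M_1,\dots,M_t$ be ideals as in the definition of $\tau$. The greatest
element of $M_i$ is not $1$, so some object $x_i$ lies outside $\lo\alpha$ for all $\alpha\in M_i$. Given
$w\in U$, let $\alpha=\rho(U\setminus T(w))$. Then $w\notin\up\alpha$, so $p(w)\nleq\alpha$, although
$p(w)^+=1$. Hence $\alpha\in M_i$ for some $i$. Since $\lo\alpha=U\setminus T(w)$, we get $x_i\in T(w)$. Thus
$\{x_1,\dots,x_t\}^T=U$.
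\end{proof}

To see that Theorem~\ref{Thm:Values} is sharp, we need an observation on systems with few values.

\begin{lemma}\label{Lem:Binary}
For $k\in\{1,2\}$, a chain of upper approximations in a $k$-valued system has at most $k+1$ members.
\end{lemma}

\begin{proof}
For $k=1$, the only upper approximations are $\emptyset$ and $U$. For $k=2$, the objects not similar to a given
object agree on all attributes. By (F1), every nonempty $X^T$ is therefore $U$ or the complement of one
$E$-class.
\end{proof}

\begin{example}\label{Ex:Sharp}
Let $t\geq1$ be an integer, let $r\in\{3,4,5\}$, and let $L=\mathbf3^{t-1}\times\mathbf r$, where $\mathbf r$ is
the $r$-element chain. We show that
\[ \tau(L)=t\qquad\text{and}\qquad\val(L)=t+r-3. \]
So all three possibilities of Theorem~\ref{Thm:Values} occur for each $t$.

Let $e_i$ have $1$ in coordinate $i$ and $0$ elsewhere. The lattice has $t$ maximal ideals, one for each
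coordinate. The element $e_i^+$ is not an upper bound of $Z(L)$, and it lies only in the $i$th of them. Hence
$\tau(L)=t$.

Suppose that $L$ is a subalgebra of $\RS(S)$, where $S$ is $k$-valued and $k$ is finite. The sets
$U_i=\lo{e_i}$ partition $U$ into nonempty parts. Since $e_i^+=\rho(U\setminus U_i)$ is not an upper bound of
$Z(L)$, its second component omits some $w_i$. This means $T(w_i)\subseteq U_i$. On any attribute, the objects
$w_1,\dots,w_{t-1}$ thus have distinct values, none of which occurs on $U_t$. So the restriction of $S$ to $U_t$
is $(k-t+1)$-valued.

The elements $(1,\dots,1,a)$ with $a\neq1$ form a chain $\rho(Y_1)<\dots<\rho(Y_{r-1})$ with common first
component $V=U\setminus U_t$. Put $X_j=(Y_1\cup\dots\cup Y_j)\cap U_t$. Then
$Y_j^T=V^T\cup(X_j^T\cap U_t)$. The sets $X_j^T\cap U_t$ therefore form a chain of $r-1$ distinct upper
approximations in the restricted system. Lemma~\ref{Lem:Binary} gives $k-t+1\geq r-2$.

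It remains to attain this bound. For $r=3$, use one attribute with $t$ values, each taken by two objects. For
$r=5$, use Theorem~\ref{Thm:Values}. For $r=4$, use two attributes, with two objects for each value vector
$(i,i)$, $1\leq i<t$, and for each vector in $\{t,t+1\}^2$. The resulting algebra is the product of
$\mathbf3^{t-1}$ and the algebra of the last eight objects. If $U'$ is the set of these objects and $x\in U'$,
the last factor has the subalgebra $0<p(x)<(\emptyset,U')<1$.
\end{example}

For a positive integer $k$, let $\W_k$ be the variety generated by the algebras $\RS(S)$ with $S$ $k$-valued.
The obstruction in Theorem~\ref{Thm:Values} need not be equational: $\mathbf3^t$ requires $t$ values but lies in
$\W_1$. For subdirectly irreducible algebras, however, it is.

\begin{theorem}\label{Thm:Hierarchy}
We have $\W_1\subsetneq\W_2\subsetneq\W_3\subsetneq\cdots$, and the join of these varieties is $\W$. More
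precisely, for each $k\geq1$, some identity holds for all $k$-valued systems and fails for a finite
$(k+1)$-valued system with two attributes.
\end{theorem}

\begin{proof}
The claim about the join follows from Theorem~\ref{Thm:Two} and Corollary~\ref{Cor:Finite}.

We first show that every subdirectly irreducible $L\in\W_k$ has $\tau(L)\leq k$. Varieties of lattice-based
algebras are congruence distributive. So by J\'onsson's lemma \cite{Jon67}, $L$ is a homomorphic image of a
subalgebra of an ultraproduct of algebras $\RS(S)$ with $S$ $k$-valued. These algebras have $\tau\leq k$. The
property passes to ultraproducts, since it is first-order once $k$ predicates for the ideals are added. It passes
to subalgebras by restricting the ideals.

Now let $h\colon K\to L$ be a surjective homomorphism, and let $M_1,\dots,M_k$ witness $\tau(K)\leq k$. We have
$Z(L)=h(Z(K))$, because $h(a)\in Z(L)$ implies $h(a)=h(a\wedge a^+)$. Call $i$ \emph{bad} if $h(d_i)=1$ for some
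$d_i\in M_i$. Choose such a $d_i$ for each bad $i$, and let $d$ be the join of the elements $d_i^+$. Then
$h(d)=0$. If $h(b)$ is not an upper bound of $Z(L)$, then $b\vee d$ is not an upper bound of $Z(K)$, so it lies
in some $M_j$. This $j$ is not bad, since otherwise $1=d_j\vee d_j^+\in M_j$. Thus $h(b)$ lies in the proper ideal
$h(M_j)$, and $\tau(L)\leq k$.

Next, let $S$ have the objects $\{1,\dots,k+1\}^2\times\{0,1\}$, with the first two coordinates as attributes. We
call these the row and the column. Any $k$ objects miss some row and some column, so $\gamma(T)\geq k+1$. By
Proposition~\ref{Prop:Domination}, $\tau(\RS(S))\geq k+1$. It is now enough to show that $\RS(S)$ is subdirectly
irreducible.

Objects in different $E$-classes have incomparable neighbourhoods, so the corresponding elements $p(x)$ are
distinct atoms. Let $\theta$ be a congruence identifying some $\alpha<\beta$. Some generator lies below $\beta$
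but not below $\alpha$. If it is $p(x)$, then $p(x)\mathrel\theta p(x)\wedge\alpha=0$. If it is $c(x)$, then
\[ c(x)=c(x)^{++}\mathrel\theta(c(x)\wedge\alpha)^{++}=0, \]
and again $p(x)\mathrel\theta0$. Let $y$ be in the row of $x$, and choose $y'$ in the column of $y$ but in another
row. Then $p(y)\leq p(x)\vee p(y')$, which gives $p(y)\mathrel\theta p(y)\wedge p(y')=0$. The same argument works
with rows and columns exchanged. So every nontrivial congruence identifies all the elements $p(y)$ with $0$, and
$\RS(S)$ is subdirectly irreducible.
\end{proof}

If only $\vee$ and $\wedge$ are used, the hierarchy collapses at three values.

\begin{corollary}\label{Cor:Lattices}
Let $n,k\in\{1,2,\dots\}\cup\{\infty\}$, where $\infty$ means no restriction. Consider the lattices $\RS(S)$ of
$k$-valued systems with at most $n$ attributes.
\begin{enumerate}[\rm (a)]
\item If $n=1$, or $k\leq2$, or both $n$ and $k$ are finite, they satisfy a common nontrivial lattice identity.
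\item In all other cases, every lattice is isomorphic to a sublattice of one of them.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $n=1$ the lattices are distributive. For the other cases, define the increasing sequence of terms
\[ q_0=b,\qquad q_{i+1}=b\vee(a\wedge(d\vee(a\wedge q_i))). \]
Once two consecutive values agree, the sequence is constant. If $n$ and $k$ are finite, there are at most $k^n$
$E$-classes. The lattices then have bounded size, so they satisfy a common identity $q_i=q_{i+1}$. In a
distributive lattice $q_1=q_2$. By (F2), the values of $q_1,q_2,\dots$ in $\RS(S)$ therefore have the same first
component. For $k\leq2$, Lemma~\ref{Lem:Binary} now yields $q_3=q_4$.

These identities are nontrivial. Consider the lattice of subsets of $\mathbb N\cup\{u,v\}$ closed under the rules
$\{v,2i\}\to2i+1$ and $\{u,2i+1\}\to2i+2$ for $i\geq0$. For $a=\mathbb N$, $b=\{u,0\}$ and $d=\{v\}$, we get
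$q_i=\{u,0,\dots,2i\}$.

(b) Adjoin a new least and a new greatest element to the given lattice. In the resulting lattice $L$, the element
$1$ is join-irreducible. Hence $L\in\W$ and $\tau(L)\leq1$. If $k=\infty$ and $n\geq2$, apply
Theorem~\ref{Thm:Two}. If $n=\infty$ and $k\geq3$, apply Theorem~\ref{Thm:Values}.
\end{proof}

\section{Pseudocomplements and the number of attributes}\label{Sec:Pseudo}

We now require embeddings to preserve $^*$ as well. A distributive double $p$-algebra is \emph{regular} exactly
when it satisfies $a\wedge a^+\leq b\vee b^*$; see \cite{Kat73,Var72}. We use regularity only in this form. For
$n\geq1$, consider the condition
\begin{equation}\tag{L$_n$}
a_i\wedge a_j=0\text{ for }0\leq i<j\leq n\ \Longrightarrow\ a_0^*\vee\dots\vee a_n^*=1.
\end{equation}
It becomes an identity on substituting $b_i\wedge b_0^*\wedge\dots\wedge b_{i-1}^*$ for $a_i$. For distributive
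lattices it is a standard form of the $n$th identity of K.~B.~Lee \cite{Lee70}.

\begin{lemma}\label{Lem:Pseudo}
Suppose that $\RS(E,T)$ is pseudocomplemented, and let $\alpha,\beta\in\RS(E,T)$.
\begin{enumerate}[\rm (a)]
\item $\alpha^*$ is a join of elements $c(x)$, and $\alpha^{*++}=\alpha^*$.
\item $U\setminus\up\alpha\subseteq\lo{\alpha^*}$, and $\beta\wedge\beta^+\leq\alpha\vee\alpha^*$.
\item If no neighbourhood $T(v)$ contains $n+1$ pairwise non-similar objects, then {\rm (L$_n$)} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $p(x)\leq\alpha^*$. Then $p(x)\nleq\alpha$, so $x\notin\lo\alpha$. Thus $c(x)\wedge\alpha$ has empty
first component, and $c(x)\wedge\alpha\leq p(x)\wedge\alpha=0$. We get $c(x)\leq\alpha^*$. By
Lemma~\ref{Lem:Basic}, $\alpha^*$ is the join of the $c(x)$ below it, which is $\rho(\lo{\alpha^*})=\alpha^{*++}$.

(b) If $0\neq\rho(X)\leq c(w)$, then $\emptyset\neq X\subseteq T(w)$, and so $w\in X^T$. Therefore
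$w\notin\up\alpha$ implies $c(w)\wedge\alpha=0$, that is, $w\in\lo{\alpha^*}$. It follows that
$\alpha\vee\alpha^*$ has second component $U$. Since $\beta\wedge\beta^+$ has empty first component, the
inequality holds.

(c) Suppose that $\alpha_0,\dots,\alpha_n$ have pairwise meets $0$ and that some $v$ lies in none of the sets
$\lo{\alpha_i^*}$. The elements $\beta_i=\alpha_i\wedge c(v)$ are nonzero and have pairwise meets $0$. So none of
them equals $c(v)$, and their first components are empty. As $\beta_i\nleq\beta_i^*$, we may choose
\[ w_i\in\up{\beta_i}\setminus\up{\beta_i^*}\subseteq T(v). \]
Let $i\neq j$. From $\beta_j\leq\beta_i^*$ we get $w_i\notin\up{\beta_j}$. By (b), $w_i\in\lo{\beta_j^*}$, so
$T(w_i)\subseteq\up{\beta_j^*}$ and $w_j\notin T(w_i)$. Thus $w_0,\dots,w_n$ are pairwise non-similar, a
contradiction.
\end{proof}

\begin{theorem}\label{Thm:Lee}
Let $n\geq2$ be an integer. For a distributive double $p$-algebra $L$, the following are equivalent:
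\begin{enumerate}[\rm (a)]
\item $L$ embeds as a double $p$-algebra into a pseudocomplemented lattice $\RS(S)$, where $S$ has $n$ attributes.
\item $L$ is regular and satisfies $a^{*++}=a^*$ and {\rm (L$_n$)}.
\end{enumerate}
In this case $S$ can be chosen so that $\Sigma_E=\emptyset$ and $T$ is induced by an irredundant covering, and so
that $S$ is finite if $L$ is.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): Among any $n+1$ objects in $T(v)$, two agree with $v$ on the same attribute and are therefore
similar. Apply Lemma~\ref{Lem:Pseudo}.

\smallskip
(b)$\Rightarrow$(a): Let $\mathcal N$ be the set of maximal filters of $L$. They are prime by distributivity. For
$P\in\mathcal P$, put $m(P)=\{N\in\mathcal N\mid P\subseteq N\}$. We need three facts. The first two are classical
\cite{Lee70,Var72}, and we include their short proofs.

\emph{Every prime filter $Q$ belongs to $\mathcal P\cup\mathcal N$.} Otherwise $P\subsetneq Q\subsetneq N$ for some
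$P\in\mathcal P$ and $N\in\mathcal N$. For $a\in Q\setminus P$ and $b\in N\setminus Q$, we get $a\wedge a^+\in Q$
and $b\vee b^*\notin Q$, contrary to regularity.

\emph{We have $1\leq|m(P)|\leq n$ for all $P\in\mathcal P$.} The first inequality is clear. Two distinct maximal
filters contain elements with meet $0$. So if $N_0,\dots,N_n\in m(P)$ were distinct, there would be $a_i\in N_i$
with pairwise meets $0$. By (L$_n$), some $a_i^*$ would lie in $P\subseteq N_i$, which is impossible.

\emph{For each $N\in\mathcal N$, there is $P_N\in\mathcal P$ with $m(P_N)=\{N\}$.} If $a\notin N$, then $a^*\in N$
by maximality. So $a^{*++}=a^*\neq0$, and $a^{*+}\neq1$. The set $\{a^{*+}\mid a\notin N\}$ is upward directed,
being the image of an ideal under an order-preserving map. Hence it lies in a maximal ideal, whose complement we
call $P_N$. By Lemma~\ref{Lem:Probes}(a), $a^*\in P_N$ for all $a\notin N$. No proper filter containing $P_N$ can
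contain such an $a$, so $m(P_N)=\{N\}$.

We now construct $S$. Identify $\mathcal P$ with a subset of an abelian group $G$, chosen finite if $L$ is finite.
The objects are the tuples
\[ x=(P,\sigma,g,\varepsilon), \]
where $P\in\mathcal P$, the map $\sigma\colon m(P)\to\{1,\dots,n\}$ is injective, $g\in G$, and
$\varepsilon\in\{0,1\}$. Put $g_1=g$ and $g_i=g+P$ for $i\geq2$. The attributes $f_1,\dots,f_n$ are
\[ f_i(x)=\begin{cases}
(N,g_i)&\text{if }\sigma(N)=i,\\
(P,\sigma,g)&\text{if $i$ is not in the range of $\sigma$},
\end{cases} \]
where pairs and triples count as different values. We label $x$ by
\[ P_x=P,\qquad F_x=\bigcap m(P),\qquad J_x=L\setminus\bigcup m(P). \]
Here $J_x$ is an ideal, being an intersection of prime ideals.

The attribute values determine $(P,\sigma,g)$. This is clear if one of them is a triple. Otherwise $f_1$ and $f_2$
give $g$ and $g+P$, and the first coordinates of the values give $\sigma$. So the $E$-classes are the pairs of
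objects differing only in $\varepsilon$, and the labels are constant on them.

For $1\leq i\leq n$, $N\in\mathcal N$ and $h\in G$, call $\{x\mid f_i(x)=(N,h)\}$ a \emph{cell of colour $N$}. The
colours of the cells containing $x$ are exactly the members of $m(P_x)$. In particular, the cells cover $U$.
Objects sharing a triple are $E$-equivalent, so the cells induce $T$. Moreover:
\begin{equation}\label{Eq:Cells}
\text{if $P\in\mathcal P$ and $P\subseteq N$, every cell of colour $N$ contains some $y$ with $P_y=P$.}
\end{equation}
Indeed, since $|m(P)|\leq n$, we can choose $\sigma$ with $\sigma(N)=i$, and then $g$ with $g_i=h$. Taking $P=P_N$,
we find in each cell $B$ of colour $N$ an object $y_B$ lying in no other cell. Thus the covering is irredundant, and
\[ T(y_B)=B,\qquad F_{y_B}=N,\qquad J_{y_B}=L\setminus N. \]
By (F3), $\RS(S)$ is pseudocomplemented.

Next we verify (R1)--(R4). Similar objects $x$ and $y$ share a cell, of colour $N$ say. Then $F_x\subseteq N$ and
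$J_y\cap N=\emptyset$, which is (R1). If $a\notin J_x$, then $x$ lies in a cell $B$ whose colour $N$ contains $a$,
and $a\in F_{y_B}$. If also $a=b^+$, Lemma~\ref{Lem:Probes}(c) applied to $L\setminus N$ gives $P\in\mathcal P$ with
$a\in P\subseteq N$. By \eqref{Eq:Cells}, this completes (R2). If $a\notin F_x$, then $x$ lies in a cell $B$ whose
colour omits $a$, and $a\in J_{y_B}$. This is (R3). Finally, $a\nleq b$ is witnessed by a prime filter, and every
member of $\mathcal P\cup\mathcal N$ occurs as some $P_x$ or $F_x$. So (R4) holds, and
Proposition~\ref{Prop:Criterion} gives an embedding $\varphi$ of dual $p$-algebras.

It remains to show that $\varphi$ preserves $^*$. As it preserves meets and $0$, we have
$\varphi(a^*)\leq\varphi(a)^*$. Suppose $c(x)\leq\varphi(a)^*$. If $x$ lay in a cell $B$ whose colour contained $a$,
we would have $0\neq p(y_B)\leq c(x)\wedge\varphi(a)$. So no maximal filter contains $P_x\cup\{a\}$. Hence
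$a\wedge d=0$ for some $d\in P_x$, which gives $a^*\in P_x$ and $c(x)\leq\varphi(a^*)$. By
Lemma~\ref{Lem:Pseudo}(a), $\varphi(a)^*\leq\varphi(a^*)$.
\end{proof}

\begin{remark}
The assumption $n\geq2$ is necessary. Let $E\subsetneq T$ be equivalences with $\Sigma_E=\emptyset$. By (F3) and
Lemma~\ref{Lem:Pseudo}, $\RS(E,T)$ satisfies (b) for $n=1$. But it is not a double Stone algebra
\cite[Proposition~4.11]{JKR}, so it cannot be represented with one attribute.
\end{remark}

For irredundant coverings, the number of attributes can be read off directly.

\begin{corollary}\label{Cor:Covering}
Let $T$ be an $E$-compatible tolerance induced by an irredundant covering $\mathcal C$, let $\Sigma_E=\emptyset$, and
let $n\geq2$. Then $\RS(E,T)$ embeds as a double $p$-algebra into a pseudocomplemented $\RS(S)$ with $n$ attributes if
and only if every object belongs to at most $n$ members of $\mathcal C$.
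\end{corollary}

\begin{proof}
By (F3), Lemma~\ref{Lem:Pseudo} and Theorem~\ref{Thm:Lee}, an embedding exists exactly when (L$_n$) holds. If every
object lies in at most $n$ members, then (L$_n$) follows from Lemma~\ref{Lem:Pseudo}(c).

Suppose that $v$ lies in distinct members $B_0,\dots,B_n$. Choose $w_i\in B_i$ lying in no other member, so that
$T(w_i)=B_i$. For $i\neq j$, no neighbourhood $T(x)$ is contained in $B_i\cap B_j$, since $x\in B_i$ implies
$w_i\in T(x)$. Thus $p(w_i)\wedge p(w_j)=0$. On the other hand, $0\neq p(w_i)\leq c(v)$, so $v$ lies in the first
component of no $p(w_i)^*$. Hence (L$_n$) fails.
\end{proof}

\begin{example}
Let $n\geq2$ and $U=\{0,\dots,n\}\times\{0,1\}$. Let $E$ be equality of first coordinates, and let $T$ be induced by
the sets $\{0,i\}\times\{0,1\}$ for $1\leq i\leq n$. Then $\gamma(T)=1$. As a dual $p$-algebra, $\RS(E,T)$ can be
represented by a system with two attributes, and also by a $3$-valued system. As a double $p$-algebra, it requires
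exactly $n$ attributes.
\end{example}

\section*{Some concluding remarks}

The two complement operations detect different dimensions of a table. Identities involving $^+$ separate all finite
bounds on the number of values, but when values are unrestricted they do not separate two attributes from
arbitrarily many. Once $^*$ is available, Lee's identities separate the finite bounds on the number of attributes.

Two questions are left open. We have no intrinsic criterion deciding which of $\tau(L)$, $\tau(L)+1$ and
$\tau(L)+2$ equals $\val(L)$ for a given finite $L$. Also, the necessary conditions of Lemma~\ref{Lem:Pseudo} hold
without distributivity, whereas Theorem~\ref{Thm:Lee} assumes it. We do not know which non-distributive double
$p$-algebras can be represented with $n$ attributes.

\end{document}
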